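# The kindness of strangers: universal strategies for semi-cooperative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joker games measure how much help Player 1 needs in a concurrent reachability game. This paper asks how she should play when she does not know what help is on offer. We describe a semi-cooperative opponent by a *promise*: for each state, an arbitrary set of randomized responses, among which he chooses adversarially. He may also override $k$ moves with Jokers of his own. For each finite game with observable states and $m$ state–action pairs, we construct one strategy that knows neither the promise, nor $k$, nor the goal, nor the transitions. Consider the goals that a player who knows the promise, and faces no Jokers, can reach from every state in $T$ expected moves. Our strategy reaches all of them in $O(mT(m\log(m\log T)+k))$ expected moves. For $m\ge7$ and $T\ge m^{7m^3}$, we prove a matching lower bound in a game with three states. In this range, the worst-case price of not knowing a Joker-free opponent is thus a factor $\Theta(m^2\log\log T)$. The bounds count moves, and the strategy uses exponential memory.

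## 1. Introduction

**Best-effort strategies.** In many applications of games, the opponent is unknown rather than hostile. A system under test, for example, does not try to keep the tester away from a state, but need not help her get there either. Usually there is no winning strategy, and no reliable probabilistic model.

Van den Bos and Stoelinga [BS25] propose *Jokers* for this situation. A Joker lets Player 1 dictate the outcome of a move. They compute strategies that need the fewest Jokers, and derive *Joker-inspired* strategies, which hope that the opponent provides the same help voluntarily. In their experiments, these reach goals more often and in fewer moves than random testing.

This leaves a basic question open: what can be *guaranteed* against an unknown opponent? Ideally, one strategy would be nearly as fast, against every opponent, as a strategy designed with knowledge of how helpful that opponent is. Joker-inspired strategies do not have this property. They can be exponentially slower, even against an opponent who tosses a fair coin (Example 3.2).

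**Our approach.** We express helpfulness by a *promise*, which lists for each state the randomized responses that the opponent may use there. Within his promise, he is adversarial and has unlimited memory. We also let the Jokers change hands: the opponent may override the outcome of $k$ moves.

The benchmark is the expected number of moves in which an informed player can reach the goal, from the worst starting state, when no Jokers are played. If the game can be reset, as is usual in testing, this is her optimal time from the initial state, up to one move.

We construct a *universal* strategy, which only observes its own actions and the visited states. It keeps weighted guesses about the informed player's strategy and progress measure, and lets these guesses bet on the moves of the game. The bets are arranged so that the total weight falls on every play. A sound guess, however, is unlikely to lose much weight before its goal is reached. So the goal must be reached soon.

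**Contributions.** Let $m$ be the number of state–action pairs of Player 1.

1. One strategy, independent of the promise, reaches *all* goals whose benchmark is at most $T$ within $O(mT(m\log(m\log T)+k))$ expected moves (Theorem 6.3).
2. For $m\ge7$ and $T\ge m^{7m^3}$, this is optimal in the worst case up to an absolute constant, jointly in $m$, $T$ and $k$ (Theorem 7.1). For smaller $T$ we prove only the lower bound $\Omega(m(k+1)T)$.
3. The factor $\log\log T$ comes from concurrency. In a fixed game, it disappears for Joker-free opponents whose promise constrains each Player 1 action separately (Proposition 7.2).

The strategy stores exponentially many weights, and we make no claim of computational efficiency.

**Paper organization.** Section 2 discusses related work. Section 3 recalls concurrent games, and Section 4 introduces promises. Section 5 defines the universal strategy, and Section 6 establishes its properties. Section 7 gives the lower bounds, Section 8 applies the results to testing, and Section 9 concludes. All proofs are in the appendix.

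## 2. Related work

**Dominance and assumptions.** Admissibility [Ber07, Fae09, BGRS17] compares strategies by the opponents they beat, and does not bound the time to win. Anand et al. [AMNS23] compute assumptions on the opponent under which a game can be won. Dallal et al. [DNT16] maximize the number of disturbances that a controller survives, and our opponent's Jokers are similar to their disturbances. In our setting, the assumption that the opponent actually satisfies is hidden.

**Probabilities.** Nachmanson et al. [NVS+04] optimize tests when the probabilities are known. For an unknown Markov decision process and a given goal, regret bounds for stochastic shortest paths give hitting times nearly linear in $T$ [TZD+21]. They require fixed transition probabilities. At the other extreme, real-time search [KS95] handles worst-case nondeterminism when the goal can be forced.

**Unknown adversaries.** Promises correspond to the $s$-rectangular uncertainty sets of robust Markov decision processes [WKR13]. The closest earlier results bound the regret in episodic games whose adversary has unknown options or unobserved actions [TWYS21, AK25, LLRZ26]. Appel and Kosoy [AK25] and Liu et al. [LLRZ26] obtain square-root regret in the number of episodes. Their bounds grow polynomially with the episode length. Our goals need episodes of length about $T$, so applying these bounds directly loses a power of $T$. We lose only $\log\log T$, and show that this is necessary.

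**Techniques.** Our weights follow the multiplicative method [LW94], and betting hypotheses also occur in [AK25]. The prices of Lemma 5.3 are related to the balanced points of Chen, Li and Yannakakis [CLY24], and to OpenAI's extremal-price search as presented in [ACIT26]. Lemma 5.2 combines two known ways of rounding: floating-point strategies [FM13], and tilting and rounding the gaps between consecutive values [AC26, ACIT26].

## 3. Concurrent games

We use the games of [BS25]. Throughout, $\log$ has base 2, and $O$, $\Omega$ and $\Theta$ hide absolute constants only.

**Definition 3.1.** A *concurrent game* consists of a finite set $Q$ of states with an initial state $q^0$, and for each state $q$:

- finite non-empty sets $\Gamma_1(q)$ and $\Gamma_2(q)$ of Player 1 and Player 2 actions;
- a non-empty set $\mathit{Moves}(q,a,x)\subseteq Q$ of next states, for all $a\in\Gamma_1(q)$ and $x\in\Gamma_2(q)$.

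The game has *resets* if, in every state other than $q^0$, some Player 1 action surely leads to $q^0$.

We fix a game with $n=|Q|\ge2$ states, and put $m=\sum_q|\Gamma_1(q)|\ge n$. A *play* is a sequence $q_0\langle a_0,x_0\rangle q_1\dots$ that follows $\mathit{Moves}$. A Player 1 *strategy* maps each finite play to a distribution over her enabled actions. For a *goal* $R\subseteq Q$, the *winning index* $\mathit{WinInd}(R)$ is the least $t$ with $q_t\in R$, or $\infty$ if there is none.

**Example 3.2.** In $q^0$, Player 1 chooses between two routes to the goal state ☺. The *steep* route has $r$ states and the *gentle* route has $r+1$ states. She can reset in every state other than $q^0$. On a route she can also play *go*, while Player 2 plays *help* or *refuse*. With help, *go* advances one state. A refusal sends her back to $q^0$ on the steep route, and leaves her in place on the gentle route.

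The steep route takes $r$ Jokers and the gentle route $r+1$, so the Joker attractor strategy of [BS25] takes the steep one. Now let Player 2 toss a fair coin. The Joker-inspired strategy needs at least $2^r$ expected moves, and uniformly random play needs at least $3^r$. Following the gentle route takes $2r+3$.

## 4. Promises

Player 2 and the resolution of nondeterminism (Player 3 in [BS25]) together form the *opponent*. A response describes their behaviour during one move.

**Definition 4.1.** A *response* $K$ in state $q$ consists of a distribution over $\Gamma_2(q)$ and a distribution over each set $\mathit{Moves}(q,a,x)$. We write $K(a,q')$ for the resulting probability of moving to $q'$ when Player 1 plays $a$. A *promise* $H$ assigns a non-empty set $H(q)$ of responses to each state $q$.

**Definition 4.2.** Against an *$(H,k)$-opponent*, a move from state $q$ proceeds as follows.

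1. The opponent selects some $K\in H(q)$. He may use the entire past, private memory, private coins, and knowledge of Player 1's strategy.
2. Player 1 draws her action $a$, and $(x,q')$ is drawn according to $K$.
3. The opponent may play a *Joker*, replacing $(x,q')$ by any outcome that is possible for $a$. He does so at most $k$ times in a play.

Player 1 sees only the resulting play.

**Example 4.3.** If $H(q)$ contains all responses, the opponent is fully adversarial. If each $H(q)$ is a singleton, we obtain a Markov decision process, as in Example 3.2. In between, the opponent may grant each Joker move of [BS25] with some minimum probability, different for each move, and be hostile otherwise. A promise may also link different actions: "I block $a$ or $b$, but never both at once."

**Definition 4.4.** The *informed time* of goal $R$ under promise $H$ is
$$\mathit{Time}(H,R)=\max_{q\in Q}\ \inf_\sigma\ \sup_\tau\ \mathbb E_q^{\sigma,\tau}[\mathit{WinInd}(R)],$$
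where $\sigma$ ranges over Player 1 strategies from $q$, and $\tau$ over $(H,0)$-opponents.

The maximum over $q$ rules out traps, which an uninformed player cannot always avoid. With resets, it adds at most one move to the optimal time from $q^0$. It also matters that promises are made per state: finding a secret word of $T$ actions takes time exponential in $T$.

## 5. The universal strategy

The strategy plays in *epochs* $j=1,2,\dots$. Epoch $j$ is designed for informed times up to $2^j$, and uses the parameters
$$B=2^j,\qquad \lambda=\frac1{128B},\qquad \gamma=2^{1/(2n)},\qquad \Lambda_j=7m\ln(2mj).$$

### 5.1. Guesses

A guess consists of a positional randomized strategy $y$ and a progress measure $h$. It asserts that $h$ decreases in expectation when $y$ is played. We store only the leading digits of the probabilities in $y$ and of the gaps in $h$.

**Definition 5.1.** Let $D_j$ be the set of integer powers of $\gamma$ in $[1/(8mB),\,4B]$. Choose an ordering $q_1,\dots,q_n$ of $Q$, gaps $e_1,\dots,e_{n-1}\in D_j\cup\{0\}$, and a number $c(q,a)\in D_j$ for each state–action pair. Put
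$$h(q_l)=1+\frac1{4B}\sum_{i<l}\gamma^{-2i}e_i,\qquad y(q,a)=\frac{c(q,a)}{\sum_{b}c(q,b)}.$$
The set $\mathcal G_j$ of *guesses* consists of all such pairs $g=(h_g,y_g)$ with $h_g\le2$. A guess $(h,y)$ is *sound* for $(H,R)$ if, for all $q\notin R$ and $K\in H(q)$,
$$\sum_{a,q'}y(q,a)K(a,q')\,h(q')\le e^{-2\lambda}h(q).$$

There are uncountably many promises, but these few guesses serve them all.

**Lemma 5.2.** *We have $|\mathcal G_j|\le e^{\Lambda_j}$. If $\mathit{Time}(H,R)\le T\le B$ for an integer $T$, then some guess $(h,y)\in\mathcal G_j$ is sound for $(H,R)$ and satisfies $1\le h\le1+T/B$.*

*See proof in appendix.*

### 5.2. Placing the bets

Guesses disagree about which states are good, and about which actions to play. We settle the first disagreement by giving each state a *price*. A guess bets only in states where no move looks worse according to the prices than according to its own measure. We settle the second by matrix scaling, which finds a distribution under which all actions carry the same total stake.

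**Lemma 5.3.**

1. *Let $w:\mathcal G_j\to\mathbb R_{>0}$ and $\omega=\frac1m\sum_gw(g)$. There are prices $p:Q\to\mathbb R_{>0}$ and shares $w_q(g)\ge0$ with $\sum_qw_q(g)=w(g)$ and $\sum_gw_q(g)=\omega|\Gamma_1(q)|$, such that*
$$w_q(g)>0\ \Longrightarrow\ \frac{p(q')}{p(q)}\le\frac{h_g(q')}{h_g(q)}\quad\text{for all }q'\in Q.\tag{1}$$
2. *Let $w_q:\mathcal G_j\to\mathbb R_{\ge0}$ have total $W_q>0$. There are a distribution $\nu$ on $\Gamma_1(q)$ with full support and numbers $\xi_g\ge0$, such that the stakes $P(g,a)=\xi_g\,y_g(q,a)/\nu(a)$ satisfy*
$$\sum_aP(g,a)=w_q(g),\qquad\sum_gP(g,a)=\frac{W_q}{|\Gamma_1(q)|}.$$

*See proof in appendix.*

### 5.3. Playing the game

An epoch is divided into *phases*, during which the prices stay fixed. Each state $q$ has a meter $M_q$, which rises when moves from $q$ fail to lower the price.

**Definition 5.4.** In epoch $j$, the *universal strategy* $\sigma_U$ gives each $g\in\mathcal G_j$ weight $w(g)=1$, and then runs $\lceil96m\Lambda_j\rceil$ phases of the following form.

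1. Obtain $\omega$, $p$ and the shares $w_q$ from Lemma 5.3(1). Set $M_q=1$ for all $q$.
2. In the current state $q$, apply Lemma 5.3(2) to the current shares $w_q$. Draw $a$ from $\nu$, play it, and observe the next state $q'$. Put
$$z=e^{\lambda}\sqrt{\frac{p(q')}{p(q)}}-1,\qquad\kappa=\frac{\omega\,M_q\,|\Gamma_1(q)|}{32\,W_q}.$$
Replace each $w_q(g)$ by $w_q(g)-\kappa zP(g,a)$, and replace $M_q$ by $M_q(1+z)$.
3. If $\sum_q(M_q-1)<1$, return to step 2. Otherwise set $w(g)=\sum_qw_q(g)$ and end the phase.

Choices left open by Lemma 5.3 are fixed arbitrarily. Thus $\sigma_U$ depends only on $Q$ and $\Gamma_1$.

## 6. Properties of the universal strategy

Two properties of $\sigma_U$ lead to our main theorem.

**1. Phases are short and reduce the total weight.** In the product of all meters, the prices cancel along the play, while the factors $e^\lambda$ accumulate. Hence the meters must rise, and the guesses pay for this rise.

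**Lemma 6.1.** *On every play, $\sigma_U$ is well defined, all weights $w(g)$ remain positive, and every move has $0<\kappa\le\frac14$ and $|z|\le\frac12$. Each phase lasts at most $192B$ moves, and multiplies the total weight by at most $1-\frac1{32m}$.*

*See proof in appendix.*

**2. Late epochs rarely miss a goal.** By (1), the bets of a sound guess are favourable outside $R$. An epoch that misses $R$ makes this guess lose almost all its weight on favourable bets.

**Lemma 6.2.** *Let $T$ be an integer with $\mathit{Time}(H,R)\le T\le2^j$ and $kT\le2^j\Lambda_j$. Against any $(H,k)$-opponent, and conditionally on the past, epoch $j$ misses $R$ with probability at most $e^{-\Lambda_j}$.*

*See proof in appendix.*

**3. All goals are reached quickly.** This probability is small enough to handle all $2^n$ goals at once.

**Theorem 6.3.** *For every promise $H$, all integers $T\ge2$ and $k\ge0$, and every $(H,k)$-opponent, the strategy $\sigma_U$ satisfies*
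$$\mathbb E\Big[\max_{R\,:\,\mathit{Time}(H,R)\le T}\mathit{WinInd}(R)\Big]=O\big(mT\,(m\log(m\log T)+k)\big).$$

*See proof in appendix.*

One opponent may be an $(H,k)$-opponent for many pairs $(H,k)$, and the bound then holds for each of them. In Example 3.2, both $m$ and the informed time are $O(r)$, so $\sigma_U$ reaches ☺ in $O(r^3\log r)$ expected moves.

## 7. The price of not knowing the opponent

The factors $m^2$ and $\log\log T$ might look like artefacts of counting guesses. The following game shows that both are necessary.

For $m\ge7$, put $A=m-3$. The *waiting room game* has states $0$, $1$ and ☺, and starts in $0$. Player 2 has one action, so the opponent acts through nondeterminism.

- In state $0$, Player 1 has one action, which leads to $0$ or $1$.
- In state $1$, she has a reset and actions $1,\dots,A$, each of which may lead to any state.
- In state ☺, she has only a reset.

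This game has $m$ state–action pairs.

**Theorem 7.1.** *Let $m\ge7$, $T\ge3$ and $k\ge0$ be integers. Let $\sigma$ be any strategy in the waiting room game with goal $R=\{☺\}$, possibly depending on $T$ and $k$.*

1. *If $T\ge m^{7m^3}$, there are a promise $H$ with $\mathit{Time}(H,R)\le T$ and an $(H,0)$-opponent against whom $\sigma$ needs $\Omega(m^2T\log\log T)$ expected moves.*
2. *There are a promise $H$ with $\mathit{Time}(H,R)\le T$ and an $(H,k)$-opponent against whom $\sigma$ needs $\Omega(m(k+1)T)$ expected moves.*

*Hence, for $T\ge m^{7m^3}$, the best guarantee over all games with $m$ state–action pairs is $\Theta(mT(m\log\log T+k))$.*

*See proof in appendix.*

The idea of (1) is that Player 1 must discover a distribution whose $A$ probabilities have unknown orders of magnitude. This takes about $A\log\log T$ bits. Each return to state $0$ costs her about $T$ moves. It tells her only that one particular action was not the most underplayed one, which is worth $O(1/A)$ bits.

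The promises in (1) link the outcomes of different actions, which is meaningful only because the players move concurrently. Call $H$ *separable* if, for every state $q$ and every choice of responses $K_a\in H(q)$, one for each $a\in\Gamma_1(q)$, some $K\in H(q)$ has $K(a,\cdot)=K_a(a,\cdot)$ for all $a$.

**Proposition 7.2.** *There is a strategy that, for every separable $H$ and every $R$ with $\mathit{Time}(H,R)\le T$, reaches $R$ against all $(H,0)$-opponents in $O(T\prod_q|\Gamma_1(q)|)$ expected moves.*

*See proof in appendix.*

## 8. Application to testing

In model-based testing, the tester is Player 1 and the system under test is the opponent [BS18]. Suppose that the tester observes the current state of the model and can reset the system. The system may have hidden memory. We can take $H(q)$ to be the set of all responses that it may give in $q$.

Consider the states that a tester who knows $H$ can reach from $q^0$ in at most $T$ expected moves, using a separate strategy for each. By Theorem 6.3, a single run of $\sigma_U$ covers all of them in $O(m^2T\log(m\log T))$ expected moves. By Example 3.2, neither Joker-inspired testing nor uniformly random testing has a guarantee polynomial in $m$ and $T$.

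## 9. Conclusions

A single strategy competes with an informed player under every state-by-state promise, for all goals of finite informed time. Without opponent Jokers, its overhead is $O(m^2\log(m\log T))$, which is optimal in the worst case for $m\ge7$ and $T\ge m^{7m^3}$.

Two questions remain open. The first is whether a comparable guarantee can be achieved with polynomial computation per move. The second is the exact overhead for small $T$, where our bounds leave a gap between linear and roughly quadratic dependence on $m$.

## Appendix A. Proofs

We use the standard *drift bound*, a consequence of optional stopping. If $V:Q\to[0,C]$ decreases by at least $\delta>0$ in conditional expectation at every move from outside $R$, then $R$ is reached in at most $C/\delta$ expected moves.

### Proof of Lemma 5.2

*Counting.* The set $D_j$ has at most $2n\log(32mB^2)+1$ elements, so
$$|D_j|+1\le2m(6+\log m+2j)\le(2mj)^3.$$
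Therefore $|\mathcal G_j|\le n!\,(2mj)^{3(n+m)}\le(2mj)^{7m}=e^{\Lambda_j}$.

*A progress measure.* Let $V(q)\in[0,T]$ be the inf-sup of Definition 4.4 at state $q$. For $q\notin R$, choose a strategy from $q$ that guarantees $V(q)+\frac14$, and let $y_0(q,\cdot)$ be its first distribution. For $q\in R$, choose $y_0(q,\cdot)$ arbitrarily.

Fix $q\notin R$ and $K\in H(q)$. The opponent can start with $K$ and, after a first move to $q'$, force at least $V(q')-\frac14$ further expected moves against the continuation of the strategy. Comparing with the guarantee $V(q)+\frac14$ gives
$$\sum_{a,q'}y_0(q,a)K(a,q')\,\big(V(q')-V(q)\big)\le-\tfrac12.\tag{2}$$

Put $U=\lceil4V\rceil$, with values in $\{0,\dots,4T\}$. Replacing $V$ by $U$ makes the sum in (2) at most $-2+1=-1$. Next put $y_1=\max(y_0,1/(8mB))$. Replacing $y_0$ by $y_1$ adds at most $m\cdot4T/(8mB)\le\frac12$, so
$$\sum_{a,q'}y_1(q,a)K(a,q')\,\big(U(q')-U(q)\big)\le-\tfrac12.\tag{3}$$

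*Rounding.* Order the states so that $U(q_1)\le\dots\le U(q_n)$. Let $e_i$ be $U(q_{i+1})-U(q_i)$ rounded up to a power of $\gamma$, leaving $0$ unchanged. Let $c(q,a)$ be $y_1(q,a)$ rounded up in the same way. All these numbers are allowed by Definition 5.1. Put
$$U'(q_l)=\sum_{i<l}\gamma^{-2i}e_i.$$
Rounding costs at most a factor $\gamma$, so $0\le U'\le4T$. Hence $h=1+U'/(4B)$ satisfies $1\le h\le1+T/B\le2$, and we obtain a guess $(h,y)$.

Let $q=q_l$. We claim that, for all $a$ and $q'$,
$$c(q,a)\big(U'(q')-U'(q)\big)\le\gamma^{2-2l}\,y_1(q,a)\big(U(q')-U(q)\big).\tag{4}$$
If $q'$ comes after $q$, the gaps between them have indices $i\ge l$. Their factors $\gamma^{-2i}$ are at most $\gamma^{-2l}$, and the two roundings cost at most $\gamma^2$. If $q'$ comes before $q$, both sides are non-positive and the gaps have indices $i\le l-1$. Their factors are at least $\gamma^{2-2l}$, and rounding up only decreases the left side. This proves (4).

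Since $\gamma^{2-2l}\ge\frac12$, inequalities (3) and (4) give, for $q\notin R$,
$$\sum_{a,q'}c(q,a)K(a,q')\big(U'(q')-U'(q)\big)\le-\tfrac14.$$
Moreover, $\sum_ac(q,a)\le\frac98\gamma\le2$. So under $y$, the measure $h$ decreases in expectation by at least $1/(32B)\ge2\lambda h(q)$. As $1-2\lambda\le e^{-2\lambda}$, the guess is sound. ∎

### Proof of Lemma 5.3

(1) Among all non-negative shares with the required sums, choose one that minimizes $\sum_{g,q}w_q(g)\ln h_g(q)$. This is a feasible and bounded linear program. By duality, there are reals $\alpha_g$ and $\beta_q$ with $\alpha_g+\beta_q\le\ln h_g(q)$ for all $g,q$, and with equality whenever $w_q(g)>0$. Put $p(q)=e^{\beta_q}$. Subtracting the equality at $(g,q)$ from the inequality at $(g,q')$ gives (1).

(2) Sinkhorn's theorem [Sin67] states that a strictly positive matrix can be scaled, by positive row and column factors, to any positive row and column sums with equal totals. Apply it to the matrix $(y_g(q,a))$, restricted to the rows with $w_q(g)>0$. Move a common scalar from the column factors to the row factors, so that the reciprocals of the column factors sum to 1. These reciprocals form $\nu$, and the row factors are the $\xi_g$. Put $\xi_g=0$ in the other rows. ∎

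### Proof of Lemma 6.1

Consider a phase that starts with positive weights. Every state receives a positive share of some guess, and $1\le h_g\le2$. By (1), all ratios of prices lie in $[\frac12,2]$. Since $\lambda\le\frac1{256}$, this gives $|z|\le\frac12$.

A move from $q$ subtracts $\kappa zW_q/|\Gamma_1(q)|=\omega M_qz/32$ from $W_q$, and adds $M_qz$ to $M_q$. So throughout the phase,
$$W_q=\omega\Big(|\Gamma_1(q)|-\frac{M_q-1}{32}\Big).\tag{5}$$

Suppose that the first $t$ moves of the phase lead from $s$ to $s'$. The prices telescope, so
$$\sum_q\ln M_q=\lambda t+\tfrac12\ln\frac{p(s')}{p(s)}\ge\lambda t-\tfrac12.$$
If the phase has not ended, it follows that
$$\sum_q(M_q-1-\ln M_q)<\tfrac32-\lambda t.$$
Each term on the left is non-negative. Hence $t<3/(2\lambda)=192B$. Also $M_q<4$ for every $q$, because $3-\ln4>\frac32$.

By (5), we then have $W_q\ge\omega|\Gamma_1(q)|/2$. So the next move is well defined and has $0<\kappa\le\frac14$. Since $P(g,a)\le w_q(g)$, it leaves each share at least $\frac78$ of its value. By induction, the weights remain positive.

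At the end of the phase, summing (5) over $q$ gives total weight at most $\omega(m-\frac1{32})$. The initial total was $\omega m$. ∎

### Proof of Lemma 6.2

Let $g=(h,y)$ be the guess from Lemma 5.2, and write $w=\sum_qw_q(g)$ for its current weight. Redistributing the shares between phases does not change $w$.

A move from $q\notin R$ to $q'$ with action $a$ multiplies $w$ by $1-b(a)z$, where
$$b(a)=\frac{\kappa P(g,a)}{w}=\frac{\kappa\xi_g}{w}\cdot\frac{y(q,a)}{\nu(a)}\in[0,\tfrac14].$$
For $|s|\le\frac12$ we have $1/(1-s)\le1+s+2s^2$. Together with $b(a)\le\frac14$, this gives
$$\frac1{1-b(a)z}\le1+\frac{b(a)}2\big((1+z)^2-1\big)\le f(a,q'),$$
where
$$f(a,q')=1+\frac{b(a)}2\Big(e^{2\lambda}\frac{h(q')}{h(q)}-1\Big).$$
The last inequality uses (1), which applies whenever $b(a)>0$, because a zero share stays zero during a phase.

Let $K$ be the opponent's response, and let $\tilde q$ be the next state drawn from $K$, before any Joker. Condition on the past and on $K$. The factor $\nu(a)$ cancels, and soundness gives
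$$\mathbb E[f(a,\tilde q)]=1+\frac{\kappa\xi_g}{2w}\Big(\frac{e^{2\lambda}}{h(q)}\sum_{a,q'}y(q,a)K(a,q')h(q')-1\Big)\le1.$$
Let $Y$ be the product of the factors $f(a,\tilde q)$ over the moves of the epoch, up to its first visit to $R$. The factors are positive and their number is bounded, so $\mathbb E[Y]\le1$.

Now suppose that a Joker replaces $\tilde q$ by $q'$. Since $1\le h\le1+T/B$, we have $f(a,q')-f(a,\tilde q)\le T/(4B)$. As $f\ge\frac78$, it follows that $f(a,q')\le e^{T/B}f(a,\tilde q)$.

If the epoch misses $R$, the final weight of $g$ therefore satisfies
$$1/w\le Ye^{kT/B}\le Ye^{\Lambda_j}.$$
By Lemmas 5.2 and 6.1, the final total weight is at most $e^{\Lambda_j}e^{-3\Lambda_j}$, so $1/w\ge e^{2\Lambda_j}$. Hence $Y\ge e^{\Lambda_j}$. By Markov's inequality, this has probability at most $e^{-\Lambda_j}$. ∎

### Proof of Theorem 6.3

Let $j_0\ge1$ be least with $2^{j_0}\ge T$ and $2^{j_0}\Lambda_{j_0}\ge kT$. By Lemma 6.2 and a union bound, each epoch $j\ge j_0$ misses one of the required goals with conditional probability at most $2^ne^{-\Lambda_j}\le\frac18$.

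By Lemma 6.1, epoch $j$ lasts at most $L_j=20000\,m\,2^j\Lambda_j$ moves. Since $2\le L_{j+1}/L_j\le4$, the expected time to reach all goals is at most
$$\sum_{j\le j_0}L_j+\sum_{i\ge1}8^{-i}L_{j_0+i}\le3L_{j_0}.$$
By minimality of $j_0$, either $2^{j_0}\le2T$, or $j_0>1$ and $2^{j_0-1}\Lambda_{j_0-1}<kT$. In the first case, $L_{j_0}=O(m^2T\log(m\log T))$. In the second case, $L_{j_0}=O(mkT)$. ∎

### Proof of Theorem 7.1

Put $S=T/3$. In all promises below, the only response in state $0$ moves to state $1$ with probability $1/S$. Each stay in state $0$ thus takes $S$ expected moves, whatever happened before. We call a move from state $1$ a *round*. We prove (2) first.

**(2)** For $b\in\{1,\dots,A\}$, let $H_b$ allow one response in state $1$: action $b$ leads to ☺, and all other actions lead to $0$. Its informed time is $S+1\le T$. The opponent uses his Jokers to send the first $k$ plays of $b$ to state $0$.

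Until ☺ is reached, the play can be coupled with one in which every round leads to $0$. In that play, sort the actions by the round in which they are played for the $(k+1)$-th time, possibly $\infty$. For the $i$-th action, this round is at least $i(k+1)$. So for uniformly random $b$, at least $(k+1)A/2$ rounds are needed in expectation. Each is preceded by a stay in state $0$. Hence some $b$ forces at least $S(k+1)A/2$ expected moves.

**(1)** *Parameters.* Let $N$ be the largest integer with $N^{2N+5}\le T$. The assumption on $T$ gives $N\ge A^3\ge64$. By maximality, $\log T\le(2N+7)\log(N+1)\le N^2$, so $\ln N=\Omega(\log\log T)$.

Put $J=\lfloor A\ln N/144\rfloor$. If $J<2$, then $m^2\log\log T$ is bounded by an absolute constant, and (2) with $k=0$ suffices. Otherwise, put
$$\beta=\frac1{4A^2J},\qquad\theta=\frac{\beta^{N+1}}A,\qquad\rho=\frac\theta2.$$
We have $1/\beta\le N^2$ and $6A\le N$. Hence $3/(\beta\rho)=6A\beta^{-(N+2)}\le T$, that is, $\beta\rho\ge1/S$.

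*The promises.* For $u\in\{1,\dots,N\}^A$, let $y_u$ be the distribution on $\{1,\dots,A\}$ proportional to $\beta^{u(a)}$. Then $y_u(a)\ge\beta^N/A=\theta/\beta$. In state $1$, promise $H_u$ allows every response $K$ with
$$\sum_ay_u(a)K(a,☺)\ \ge\ \max\Big\{\frac1S,\ \sum_ay_u(a)K(a,0)\Big\}.\tag{6}$$
Give the states $0$, $1$, ☺ the values $3S$, $2S$, $0$. When Player 1 plays $y_u$, this value decreases by at least 1 in expectation at each move outside ☺. So $\mathit{Time}(H_u,R)\le3S=T$.

*The opponent.* He privately maintains a set $F$ of *free* actions, initially $\{1,\dots,A\}$. In each round, he knows the distribution $\nu$ prescribed by $\sigma$. Resets always lead to $0$. For the other actions, any probability not assigned below goes to staying in state $1$.

Call a round *lopsided* if $\nu(a_0)<\theta$ for some $a_0\in\{1,\dots,A\}$, and take the least such $a_0$. In such a round, every action in $\{1,\dots,A\}$ leads to $0$ with probability $A\rho$, and $a_0$ leads to ☺ with probability $A\beta/2$. The left side of (6) is at least $(\theta/\beta)(A\beta/2)=A\rho$, so (6) holds.

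In any other round, define
$$\ell(a)=u(a)+\lfloor\log_{1/\beta}\nu(a)\rfloor,$$
and let $b$ be the least free action that minimizes $\ell$ over $F$. When $a\in\{1,\dots,A\}$ is played, the game moves to ☺ with probability $A\beta\rho/\nu(a)\le\frac14$. If $a\in F\setminus\{b\}$, there is also a disjoint event of probability $\rho/\nu(a)\le\frac12$, which we call a *hit*. A hit has one of two effects.

- If $\ell(a)\ge\ell(b)+2$, the game returns to state $0$.
- Otherwise, the game stays in state $1$ and $a$ is *discarded* from $F$. The opponent writes down the *record* $(b,\ell(a)-\ell(b))\in\{1,\dots,A\}\times\{0,1\}$.

If $\ell(a)\ge\ell(b)+2$, then $y_u(a)/\nu(a)\le\beta\,y_u(b)/\nu(b)$. Therefore
$$\sum_ay_u(a)K(a,0)\le A\beta\rho\,\frac{y_u(b)}{\nu(b)}=y_u(b)K(b,☺).$$
The left side of (6) is also at least $A\beta\rho\ge1/S$. So (6) holds again. Since $b$ is not discarded, $F$ stays non-empty, and we have defined an $(H_u,0)$-opponent.

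*Few actions are discarded.* Draw $u$ uniformly. Observe the game until it reaches ☺ or completes $J/\rho$ rounds, which is an integer. Let $Z$ be the observed play, annotated with all discards and their records. Let $D$ be the number of discards. We bound the mutual information $I(u;Z)$, in nats, from both sides.

Each record determines $u(a)-u(b)$, since $\nu$ is determined by the play. Moreover, $b$ is still free when $a$ is discarded. Reading the records backwards, we can thus recover $u$ from $Z$ and the values of $u$ on the final set $F$. So at most $N^{A-D}$ vectors $u$ are compatible with $Z$, and
$$I(u;Z)\ge\mathbb E[D]\ln N.\tag{7}$$

For the upper bound, let $\mathbb P_u$ be the law of $Z$ given $u$. For any law $\mathbb P_*$ that does not depend on $u$, we have [CT06]
$$I(u;Z)\le\mathbb E\Big[\ln\frac{\mathbb P_u(Z)}{\mathbb P_*(Z)}\Big].$$
Define $\mathbb P_*$ by the same process, with two changes in rounds that are not lopsided. First, *every* free action $a$ is hit with probability $\rho/\nu(a)$ when played. Second, a hit is a return with probability $1-1/A$, and otherwise a discard with a uniformly random record. This process does not use $u$.

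The likelihood ratio is a product over the moves. Only three kinds of outcome give a factor other than 1.

- A hit that causes a return contributes $-\ln(1-1/A)\le2/A$ to the logarithm. Its probability in a round is at most $A\rho$.
- A discard contributes $\ln(2A^2)$.
- Playing $b$ and staying in state $1$ has probability at most $\nu(b)$. With $s=\rho/\nu(b)$, it contributes
$$\ln\frac{1-A\beta s}{1-A\beta s-s}\le4s,$$
because the denominator is at least $\frac14$.

The first and third kinds together contribute at most $6\rho$ per round in expectation. Hence
$$I(u;Z)\le6J+\mathbb E[D]\ln(2A^2).\tag{8}$$
Since $A\ge4$ and $N\ge A^3$, we have $2A^2\le N^{5/6}$. Now (7) and (8) give
$$\mathbb E[D]\le\frac{36J}{\ln N}\le\frac A4.$$

*Many returns occur.* Each round reaches ☺ with probability at most $A^2\beta\rho$. So ☺ is reached within $J/\rho$ rounds with probability at most $A^2\beta J=\frac14$. Each of these rounds therefore takes place with probability at least $\frac34$.

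Given the past, a round causes a return to $0$ or a discard with probability at least $\rho(|F|-1)$. This includes lopsided rounds. Also, $|F|\ge A-D$ throughout. If $X$ is the number of observed returns, then
$$\mathbb E[X]+\mathbb E[D]\ge\frac J\rho\cdot\rho\Big(\frac34(A-1)-\mathbb E[D]\Big)\ge\frac{JA}4.$$
Thus $\mathbb E[X]\ge(J-1)A/4$. Each return starts a new stay in state $0$, before ☺ is reached. Averaged over $u$, the expected winning index is therefore at least
$$S(J-1)A/4=\Omega(m^2T\log\log T),$$
and some fixed $u$ attains this bound.

For the final statement of the theorem, note that an $(H,0)$-opponent is also an $(H,k)$-opponent, and take the larger of the bounds (1) and (2). Theorem 6.3 matches it, because $\log T\ge m$ in this range. ∎

### Proof of Proposition 7.2

We may assume $R\ne Q$, so that $T\ge1$. Consider inequality (2) from the proof of Lemma 5.2. For separable $H$, the supremum over $K\in H(q)$ of its left side can be taken for each action separately. So every $q\notin R$ has an action $a$ with
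$$\sum_{q'}K(a,q')\big(V(q')-V(q)\big)\le-\tfrac12\quad\text{for all }K\in H(q).$$
By the drift bound, some deterministic positional strategy reaches $R$ from every state in at most $2T$ expected moves.

In stage $j=1,2,\dots$, run each of the $\prod_q|\Gamma_1(q)|$ deterministic positional strategies for $2^j$ moves. Once $2^j\ge16T$, Markov's inequality shows that each stage reaches $R$ with conditional probability at least $\frac78$. Summing the stage lengths, as in the proof of Theorem 6.3, gives the bound. ∎
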